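# When coordinate descent asymptotically solves non-convex sparse least squares with a wide Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an $\ell_p$ constraint or penalty, $p<1$, is handled in practice by local search. We study when local search reaches the global minimum. The design is an $m\times d$ Gaussian matrix with $\log d\ll m\ll d$. The sparsity, signal energy and noise energy are at most of order $n=m/(2\log(d/m))$, and the signal has a limiting profile. For every fixed concave penalty, including $\ell_p$ with $0\le p\le1$, we build a univariate potential from the dual of the associated projection problem. Up to $o(n)$, the global minimum of the penalized problem is given by the minimum of this potential. Warm-started coordinate descent along a fine grid of penalty levels, in any update order, does at least as well as the first stationary point of the potential. If that point is a strict local minimum, it does no better. In this non-degenerate case we obtain a necessary and sufficient condition for asymptotic global optimality, together with closed-form errors. The results hold at every fixed penalty level, including levels at which the minimizer fits the noise with spurious columns.

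## 1 Introduction

This paper asks when a local method finds the global minimum of a non-convex sparse least squares problem. Given $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$, the problem is

$$\min_{x\in\mathbb R^d}\ \|b-Ax\|^2\quad\text{subject to}\quad \Phi(x)\triangleq\sum_{j=1}^d\varphi(x_j)\le R, \tag{P}$$

where $\|\cdot\|$ is the Euclidean norm and $\varphi(z)$ is concave in $|z|$. Its Lagrangian form is to minimize

$$H_\beta(x)\triangleq\frac\beta2\|b-Ax\|^2+\Phi(x), \tag{L}$$

so a large $\beta$ means a weak penalty. The choice $\varphi(z)=|z|^p/p$ gives the $\ell_p$ ball, and $\varphi(z)=1_{\{z\ne0\}}$ gives best subset selection. The SCAD and MCP penalties are further examples.

When $A=I$, problem (P) is a projection. Won, Lange and Xu (2022) treat $\ell_p$-ball projection through its Lagrange dual, a univariate function computed from scalar proximal maps. For general $A$ they turn to a local method, as is customary, since (L) is strongly NP-hard for $0\le p<1$ (Chen et al., 2014).

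However, the guarantees known for local methods mostly say that the output is close to a sparse signal. Those that establish global optimality need a well-conditioned design and a penalty strong enough to suppress the noise (Section 6). With a weaker penalty or fewer measurements, the minimizer uses columns unrelated to the signal, and these guarantees do not apply.

In this paper we show that, for wide Gaussian designs, the univariate dual also governs (L). From it we build a potential $U(t)$ and an explicit function $\Lambda(t)$. Let $t_1$ be the first point at which the left derivative of $U$ is nonnegative. Under assumptions (A1)–(A3) of Section 2, with $n=m/(2\log(d/m))$, we prove the following.

1. The global minimum satisfies $n^{-1}\inf H_\beta\to\Lambda(\beta)+\min_{t\le\beta}U(t)$ (Theorem 1).
2. Warm-started coordinate descent on a fine grid reaches a normalized value at most $\Lambda(\beta)+U(\min\{\beta,t_1\})+\varepsilon$, after $O(n)$ updates. This value is exact if $t_1\ge\beta$ or if $t_1$ is a strict local minimizer of $U$ (Theorem 2).
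3. When the relevant minimizer of $U$ is non-degenerate and smaller than $\beta$, the fitting and estimation errors have closed forms (Theorem 3).

Thus, barring degeneracy, descent in $d$ dimensions reaches the global minimum exactly when descent on $U$ does.

For example, take any $\ell_p$ ball with $0\le p\le1$ and a signal with Gaussian entries on a support $S$. Suppose $m/(|S|\log(d/|S|))$ tends to a finite limit of at least $2.5$. Then one run solves (P) to within $\varepsilon n$ for every radius, at any noise level allowed by (A3).

The mechanism is as follows. At a coordinatewise minimum no column is strongly correlated with the residual. A wide Gaussian matrix has a well-correlated column for every direction, so the residual must be small. This limits the growth of the objective as $\beta$ increases. Our main technical step is a matching lower bound that holds for every $x$.

The paper is organized as follows. Section 2 constructs the potential, and Section 3 proves the lower bound. Section 4 analyzes the algorithm, and Section 5 computes the errors. Section 6 discusses related work, and Section 7 gives examples.

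## 2 Reducing the problem to a univariate potential

### 2.1 Setting

We let $d\to\infty$ under three standing assumptions.

**(A1)** The penalty $\varphi$ is fixed, even and not identically zero. It is concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. A jump at $0$ is allowed.

**(A2)** The entries of $A=(a_1,\dots,a_d)$ are independent $N(0,1/m)$, with $m/d\to0$ and $(\log d)/m\to0$. We put $L=\log(d/m)$ and $n=m/(2L)$. Both tend to infinity.

**(A3)** We have $b=As+e$, where $s$ and $e$ are deterministic and $s$ has support $S$. Moreover $\|e\|^2/n\to\sigma^2<\infty$. The measures $n^{-1}\sum_{i\in S}\delta_{s_i}$ converge, weakly and in second moment, to a finite measure $\pi$, possibly zero.

In particular $|S|=O(n)$. "With high probability" (w.h.p.) means with probability tending to one. Terms $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed, and they are uniform over the vectors concerned. We always write $x=u+v$, with $u$ supported on $S$ and $v$ on $S^c$.

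By (A1), $\varphi$ is subadditive, $\varphi(z)/z$ is nonincreasing on $(0,\infty)$, and

$$\varphi(1)\min\{|z|,1\}\le\varphi(z)\le\varphi(1)(1+|z|). \tag{1}$$

### 2.2 Basic properties of the proximal threshold

Let $\operatorname{prox}_{\varphi/t}(y)$ be the set of minimizers of $\frac t2(y-z)^2+\varphi(z)$. It contains $0$ exactly when $|y|\le\lambda(t)$, where

$$\lambda(t)\triangleq\inf_{z>0}\Big\{\frac z2+\frac{\varphi(z)}{tz}\Big\}.$$

For $\varphi(z)=|z|^p/p$ with $0<p<1$, this is the threshold of Marjanovic and Solo (2012):

$$\lambda(t)=r_p\,t^{-1/(2-p)},\qquad r_p=\frac{2-p}{2(1-p)}\Big[\frac{2(1-p)}p\Big]^{1/(2-p)}.$$

For $\ell_0$ and $\ell_1$ it equals $\sqrt{2/t}$ and $1/t$, respectively. We write $Q(t)=t^2\lambda(t)^2$.

**Proposition 1.**

*(i) The function $\lambda$ is a continuous decreasing bijection of $(0,\infty)$, with $\int_0^1\lambda^2=\infty$. The function $Q$ is nondecreasing.*

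*(ii) For $z>0$ let $k(z)=\varphi'(z)/z$ and $w(z)=2\varphi(z)-z\varphi'(z)$, where $\varphi'$ is the right derivative. Then $w$ is positive and nondecreasing, and for all $t>0$,*

$$2\varphi(z)=w(z)+k(z)z^2,\qquad Q(t)\le w(z)\,(t+k(z)). \tag{2}$$

*Proof.* (i) As a function of $1/t$, $\lambda$ is concave and nondecreasing, hence continuous. By (1), $\lambda(t)\ge\min\{\varphi(1)/t,\sqrt{2\varphi(1)/t}\}$. This proves the divergence of the integral. It also shows that the concave function is unbounded, hence strictly increasing. The definition shows directly that $\lambda(t)\to0$ as $t\to\infty$ and that $t\lambda(t)$ is nondecreasing.

(ii) The intercept $\varphi(z)-z\varphi'(z)$ of the tangent is nonnegative and nondecreasing, which gives the claims on $w$. For $y>0$ we have $y-z\le(y^2-z^2)/(2z)$, so concavity gives $2\varphi(y)\le w(z)+k(z)y^2$. Therefore

$$t\lambda(t)\le\inf_{y>0}\Big\{\frac{(t+k(z))y}2+\frac{w(z)}{2y}\Big\}=\sqrt{w(z)(t+k(z))}.\qquad\square$$

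### 2.3 The univariate potential

For $u$ supported on $S$ define

$$\rho(u)^2=\sigma^2+\frac{\|s-u\|^2}n,\qquad \mathcal L_t(u)=\frac t2\rho(u)^2+\frac{\Phi(u)}n .$$

Up to scaling and affine terms, $\min_u\mathcal L_t(u)$ is the dual objective for projecting $s$, at multiplier $\mu=1/t$. By (A3) it converges to

$$M(t)\triangleq\frac{t\sigma^2}2+\int\min_z\Big\{\frac t2(y-z)^2+\varphi(z)\Big\}\,\pi(dy).$$

The convergence is uniform on bounded intervals, because the functions are monotone and the limit is continuous. The function $M$ is concave, and twice its left derivative is

$$D(t)=\sigma^2+\int\max\{(y-z)^2:z\in\operatorname{prox}_{\varphi/t}(y)\}\,\pi(dy).$$

Thus $D$ is bounded, nonincreasing and left-continuous. We define

$$\Lambda(t)=\frac12\int_1^t\lambda^2,\qquad U(t)=M(t)-\Lambda(t),\qquad t_1=\inf\{t:D(t)\ge\lambda(t)^2\}\in(0,\infty].$$

The left derivative of $U$ is $(D-\lambda^2)/2$. Hence $U$ decreases strictly on $(0,t_1)$, starting from $U(0+)=\infty$.

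We compare $U$ with the centered objective $E_t$, using a level $\theta$ attached to each point:

$$E_t(x)\triangleq\frac{H_t(x)}n-\Lambda(t),\qquad \theta(u)\triangleq\lambda^{-1}(\rho(u))\in(0,\infty].$$

### 2.4 Basic properties of the design

Rotating $A$ and $e$ together does not change $H_t$. We may therefore assume $e=s_0a_0$, where $a_0$ is one more independent Gaussian column and $s_0=\|e\|/\|a_0\|$. Put $\bar A=(a_0,A)$, $S_0=S\cup\{0\}$ and $h=(s_0,s-u)$. Then $b-Ax=\bar Ah-Av$.

**Proposition 2.** *Fix $\nu>0$ and $N\ge1$. The following hold w.h.p.*

*(a) $\|a_j\|^2=1+o(1)$ for all $j$.*

*(b) If $|T|\le\nu n$, the singular values of $\bar A_{S_0\cup T}$ lie within $\sqrt\nu+o(1)$ of $1$. They also exceed a constant $c_\nu>0$.*

*(c) $\|A^Ty\|_\infty\ge(1-o(1))\|y\|/\sqrt n$ for all $y\in\mathbb R^m$.*

*(d) Let $f_0$ be any unit vector supported on $S_0$. Let $f_1,\dots,f_N$ be any unit vectors with disjoint supports outside $S_0$, each of size at most $\nu n$. Let $\xi_i$ be the length of the projection of $\bar Af_i$ onto the span of $\bar Af_0,\dots,\bar Af_{i-1}$. Then $\sum_{i=1}^N\xi_i^2\le N\nu+o(1)$.*

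*Proof.* Part (a) follows from the $\chi^2$ tail bound, since $\log d=o(m)$.

We use two counts. Since $\log(d/n)\sim L$, there are $e^{(\nu/2+o(1))m}$ sets of size at most $\nu n$. A sphere of dimension $O(n)$ has a $(1/L)$-net of size $(3L)^{O(n)}=e^{o(m)}$.

(b) The singular values of $K\le m$ fixed columns lie within $\sqrt{K/m}+y$ of $1$, except with probability $2e^{-my^2/2}$ (Davidson and Szarek, 2001). A union bound gives the first claim. For a fixed unit vector $f$ and small $c$, we have $\Pr(\|\bar Af\|\le2c)\le(2c\sqrt e)^m$. For small enough $c$ this survives the union over supports and nets. The first claim bounds the net error by $O(1/L)$.

(d) For fixed $f_0,\dots,f_N$ the vectors $\bar Af_i$ are independent $N(0,I/m)$. Hence $m\sum\xi_i^2$ is $\chi^2$ with $N(N+1)/2$ degrees of freedom. It exceeds $m(N\nu+\varepsilon)$ with probability $e^{-(N\nu+\varepsilon)m/2+o(m)}$. The union bound proves the claim on the nets.

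By (b), the Gram matrices of the vectors $\bar Af_i$ range over a fixed compact set of positive definite matrices. Passing to the nets changes them by $O(1/L)$. Each $\xi_i$ is a continuous function of the Gram matrix, so the claim extends to all vectors.

(c) Put $G=\sqrt mA$ and fix $\eta\in(0,1)$. For a fixed unit vector $y$, count the entries of $G^Ty$ that exceed $\sqrt{2(1-\eta)L}$. The count is binomial, with mean eventually at least $me^{\eta L/2}$. So it exceeds $m$, except with probability $\exp(-me^{\eta L/2}/8)$.

This holds simultaneously on a net of mesh $\frac14\sqrt{m/d}$, which has $e^{O(mL)}$ points. W.h.p. $\|G\|\le3\sqrt d$. Then moving from any unit vector to its net point changes fewer than $m$ entries of $G^Ty$ by $1$ or more. Hence $\|G^Ty\|_\infty\ge\sqrt{2(1-\eta)L}-1$ for all unit $y$. Finally let $\eta\downarrow0$. $\square$

We record some consequences, each valid w.h.p. Since $\nu$ is arbitrary, (b) gives $\bar A_{S_0}^T\bar A_{S_0}=I+o(1)$. Part (d) with $N=1$, applied on finite grids of values of $\nu$, gives

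$$\|A_T^T\bar Ah\|\le\big(\sqrt{|T|/n}+o(1)\big)\|\bar Ah\|\qquad(T\subset S^c,\ |T|\le n). \tag{3}$$

Next, for fixed $K\ge1$ and all $f\in\mathbb R^d$,

$$\|Af\|\le(\sqrt K+2)\Big(\sqrt{\|f\|_\infty\|f\|_1}+\frac{\|f\|_1}{\sqrt{Kn}}\Big). \tag{4}$$

To see this, sort $f$ by decreasing magnitude into blocks of size $\lceil Kn\rceil$ and apply (b) to each block. The first block has norm at most $\sqrt{\|f\|_\infty\|f\|_1}$. Each later block has norm at most $(Kn)^{-1/2}$ times the $\ell_1$ norm of its predecessor.

Finally, for fixed $C$,

$$\|b-Ax\|^2+\Phi(x)\le Cn\quad\Longrightarrow\quad\|x\|=O(\sqrt n),\quad \frac{\|\bar Ah\|^2}n=\rho(u)^2+o(1). \tag{5}$$

Indeed, let $v'$ consist of the entries of $v$ above $1$ in magnitude. By (1), $v'$ has $O(n)$ nonzero entries and $\|v-v'\|_1=O(n)$. Then (4) gives $\|\bar Ah-Av'\|=O(\sqrt n)$, and the lower bound in (b) controls $h$ and $v'$.

## 3 Bounding the objective from below via sorted blocks

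Proposition 2(d) gives the first $N$ blocks of a vector a total correlation budget of $N\nu$. We combine these budgets using the weights $w$ of Proposition 1. This is possible because $w$ is monotone. The parameter $\kappa$ below is needed only in Section 5.

**Proposition 3.** *Fix $\beta,C>0$. There is $t_{\min}\in(0,\beta)$ such that, for every $\varepsilon>0$, the following holds w.h.p. For each $x$ with $H_\beta(x)\le Cn$ there is $\tau\in[t_{\min},\beta]$ such that, for all $|\kappa|\le t_{\min}/2$,*

$$\frac{H_\beta(x)}n+\frac{\kappa\|v\|^2}{2n}\ \ge\ \mathcal L_\tau(u)+\frac12\int_\tau^\beta\frac{Q(t+\kappa)}{t^2}\,dt-\varepsilon. \tag{6}$$

*Proof.* Fix a small $\zeta\in(0,1)$. Constants in $O(\cdot)$ do not depend on $\zeta$. We treat $\zeta n$ as an integer, since rounding contributes only $o(1)$. We shall construct levels $\tau_0\le\dots\le\tau_N\le\beta$ that do not depend on $\kappa$, and we consider any $|\kappa|\le\tau_0/2$.

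*Step 1: splitting $v$.* Let $\tilde v$ consist of the entries of $v$ of magnitude at most $\zeta$. Sort the other entries by decreasing magnitude and cut them into blocks $v^1,\dots,v^N$ of size $\zeta n$, the last possibly shorter. Their number is bounded: $N\le1+C/(\zeta\varphi(\zeta))$. Put

$$\omega_i=\frac{\|v^i\|}{\sqrt n},\qquad z_i=\frac{\omega_i}{\sqrt\zeta},\qquad w_i=w(z_i),\qquad k_i=k(z_i),\qquad g_i=\frac{Av^i}{\|v^i\|}.$$

The sequences $\omega_i$, $z_i$ and $w_i$ are nonincreasing, and $\sum\omega_i^2=O(1)$ by (5). For $i\ge2$, every entry of block $i-1$ has magnitude at least $z_i$. Also $\zeta\varphi(z_1)=O(\sqrt\zeta)$ by (1). Hence

$$\frac{\Phi(v-\tilde v)}n\ge\zeta\sum_{i=1}^N\varphi(z_i)-O(\sqrt\zeta). \tag{7}$$

Define the residuals $r_0=\bar Ah/\sqrt n$, $r_i=r_{i-1}-\omega_ig_i$ and $r=(b-Ax)/\sqrt n$. Then $r=r_N-A\tilde v/\sqrt n$.

*Step 2: the small entries.* Let $q=\|\tilde v\|_1/n$, which is $O(1)$ by (1). Inequality (4) with $K=\zeta^{-1/2}$ gives $\|r_N\|\le\|r\|+q+O(\zeta^{1/4})$.

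Put $\chi=\varphi(\zeta)/\zeta+\beta\zeta$. Then $\Phi(\tilde v)/n\ge\chi q-O(\zeta)$. Taking $z=\zeta$ in the definition of $\lambda$ shows that $Q\le\chi^2$ on $(0,2\beta]$. Define $\tau_N$ by $1/\tau_N=1/\beta+q/\chi$. By Cauchy–Schwarz,

$$\beta\|r\|^2+\chi q\ge\tau_N(\|r\|+q)^2.$$

Moreover $\chi q=\chi^2\int_{\tau_N}^\beta t^{-2}dt$ and $\|\tilde v\|^2/n\le\zeta q$. Together these give

$$\beta\|r\|^2+\frac{2\Phi(\tilde v)+\kappa\|\tilde v\|^2}n\ge\tau_N\|r_N\|^2+\int_{\tau_N}^\beta\frac{Q(t+\kappa)}{t^2}dt-O(\zeta^{1/4}). \tag{8}$$

*Step 3: the blocks.* Define the remaining levels by $1/\tau_{i-1}=1/\tau_i+\omega_i^2/w_i$. Split $g_i=g_i^\parallel+g_i^\perp$ relative to the span of $r_0,g_1,\dots,g_{i-1}$, and let $\xi_i=\|g_i^\parallel\|$. This span contains $r_{i-1}$, so

$$\|r_i\|^2=\|r_{i-1}-\omega_ig_i^\parallel\|^2+\omega_i^2\|g_i^\perp\|^2.$$

Proposition 2(b) gives $\|g_i^\perp\|^2\ge1-3\sqrt\zeta-\xi_i^2$. The triangle and Cauchy–Schwarz inequalities give

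$$\tau_{i-1}\|r_{i-1}\|^2\le\tau_i\|r_{i-1}-\omega_ig_i^\parallel\|^2+w_i\xi_i^2.$$

Combining these and summing over $i$, we obtain

$$\tau_N\|r_N\|^2+\sum w_i\xi_i^2\ge\tau_0\|r_0\|^2+\sum\tau_i\omega_i^2-\beta\sum\omega_i^2(3\sqrt\zeta+\xi_i^2).$$

By Proposition 2(d), $\sum_{i\le j}\xi_i^2\le j\zeta+o(1)$ for every $j\le N$. The sequences $w_i$ and $\omega_i^2$ are nonincreasing, and they are bounded for fixed $\zeta$. Summation by parts therefore gives

$$\sum w_i\xi_i^2\le\zeta\sum w_i+o(1),\qquad\sum\omega_i^2\xi_i^2\le\zeta\sum\omega_i^2+o(1).$$

Substitute these bounds and add $\sum(k_i+\kappa)\omega_i^2$ to both sides. On the left, (2) gives $\zeta w_i+k_i\omega_i^2=2\zeta\varphi(z_i)$. On the right, (2) and the monotonicity of $Q$ give

$$(\tau_i+\kappa+k_i)\,\omega_i^2\ge Q(\tau_i+\kappa)\Big(\frac1{\tau_{i-1}}-\frac1{\tau_i}\Big)\ge\int_{\tau_{i-1}}^{\tau_i}\frac{Q(t+\kappa)}{t^2}dt.$$

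With (7), it follows that

$$\tau_N\|r_N\|^2+\frac{2\Phi(v-\tilde v)+\kappa\|v-\tilde v\|^2}n\ge\tau_0\|r_0\|^2+\int_{\tau_0}^{\tau_N}\frac{Q(t+\kappa)}{t^2}dt-O(\sqrt\zeta)-o(1). \tag{9}$$

*Step 4: conclusion.* Add (8) and (9), use $\|r_0\|^2=\rho(u)^2+o(1)$, and take $\zeta$ small. This gives (6) with $\tau=\tau_0$. We may assume $\varepsilon\le1$. The case $\kappa=0$ then yields $\int_{\tau_0}^\beta\lambda^2\le2C+2$. By Proposition 1(i), this bounds $\tau_0$ below by a constant $t_{\min}$ independent of $\varepsilon$. $\square$

The function $\tau\mapsto\mathcal L_\tau(u)-\Lambda(\tau)$ has derivative $(\rho(u)^2-\lambda(\tau)^2)/2$. It therefore decreases up to $\theta(u)$ and increases afterwards. Taking $\kappa=0$ in (6), we obtain the following for fixed $t$ and $C$. W.h.p., every $x$ with $H_t(x)\le Cn$ satisfies

$$E_t(x)\ \ge\ U(\tau)+\big[\mathcal L_\tau(u)-M(\tau)\big]-o(1),\qquad\tau=\min\{t,\theta(u)\}. \tag{10}$$

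The bracket is always at least $-o(1)$.

## 4 Minimizing the objective via continuation

### 4.1 The algorithm and the global minimum

Put $y_j=a_j^T(b-Ax)+\|a_j\|^2x_j$. As a function of the $j$th coordinate, $H_t$ equals a constant plus

$$\psi_j(z)=\frac t2\big(\|a_j\|^2z^2-2y_jz\big)+\varphi(z).$$

Minimizing $\psi_j$ takes one evaluation of the proximal map.

> **Algorithm 1** (Coordinate descent with continuation)
>
> *Input:* $\beta>0$ and an integer $J$. Set $\delta=\beta/J$ and $x=0$.
>
> For $t=\delta,2\delta,\dots,\beta$, apply the following updates in any order until neither is available:
>
> - If $\psi_j(x_j)>\min\psi_j+\delta$, replace $x_j$ by a minimizer of $\psi_j$.
> - If $x_j\neq0$ and $0$ minimizes $\psi_j$, replace $x_j$ by $0$.

We call the work done at one value of $t$ *stage $t$*. Its *iterates* include its starting point, and its *output* is its last iterate.

**Proposition 4.**

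*(i) Every iterate of stage $t$ has $H_t(x)\le t\|b\|^2/2$. There are at most $J\|b\|^2$ updates in total.*

*(ii) Fix $t_0\in(0,\beta)$ and $\varepsilon>0$. For every large enough fixed $J$ the following holds w.h.p. If $x$ is the output of a stage $t\ge t_0$ and $x'$ is an iterate of a later stage $t'$, then $E_{t'}(x')\le E_t(x)+\varepsilon$. This remains true if the algorithm is started at any stage from any point.*

*Proof.* (i) The ratio $H_t(x)/t$ does not increase under updates or as $t$ grows. This gives the first claim, and hence $\|b-Ax\|\le\|b\|$. Each new stage therefore adds at most $\delta\|b\|^2/2$ to the objective. So there are at most $J\|b\|^2/2$ updates of the first kind. Each update of the second kind removes an entry created by one of the first kind.

(ii) At the output of stage $t$, adding $\pm z$ to $x_j$ cannot lower $H_t$ by more than $\delta$. By subadditivity, for all $z>0$,

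$$tz\,|a_j^T(b-Ax)|\le\frac t2\|a_j\|^2z^2+\varphi(z)+\delta.$$

Let $\lambda_\delta$ be the threshold of the penalty $\varphi+\delta1_{\{z\ne0\}}$. Proposition 2(a) and (c) now give

$$\frac{\|b-Ax\|^2}n\le(1+o(1))\,\lambda_\delta(t)^2. \tag{11}$$

Passing to the next stage therefore raises $E$ by at most $\frac\delta2[\lambda_\delta(t)^2-\lambda(t+\delta)^2+o(1)]$, and updates do not raise it. By Dini's theorem, $\lambda_\delta\downarrow\lambda$ uniformly on $[t_0,\beta]$ as $\delta\downarrow0$. Summing over at most $\beta/\delta$ stages proves the claim. $\square$

W.h.p. $\|b\|^2=O(n)$. So for fixed $J$ the algorithm needs $O(n)$ passes, each costing $O(md)$ operations and $d$ proximal evaluations. By (5), all iterates have norm $O(\sqrt n)$, with a constant independent of $J$.

**Theorem 1.** *Under (A1)–(A3), for every fixed $\beta>0$,*

$$\frac1n\inf_xH_\beta(x)\ \longrightarrow\ \Lambda(\beta)+\min_{0<t\le\beta}U(t)\qquad\text{in probability.}$$

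*Proof.* Only points with $H_\beta(x)\le H_\beta(0)=O(n)$ matter, so (10) gives the lower bound.

For the upper bound, take a grid point $t$ within $\delta$ of a minimizer of $U$ on $(0,\beta]$, and let $u$ minimize $\mathcal L_t$. Then $\|s-u\|\le\|s\|$ and $E_t(u)=U(t)+o(1)$. Start the algorithm at stage $t$ from $u$. By Proposition 4(ii), it ends at a point with $E_\beta\le U(t)+\varepsilon+o(1)$. Now let $J\to\infty$ and $\varepsilon\downarrow0$. $\square$

### 4.2 The path from zero

The preceding proof starts from a point that depends on $s$. We now analyze the actual algorithm. The first step shows that a small spurious part $v$ cannot survive a stage while $\rho(u)$ is below the threshold.

**Proposition 5.** *Fix $\beta>0$ and $c\in(0,1)$. There is $\eta>0$, independent of $J$, such that for every fixed $J$ the following holds w.h.p. If the output $x$ of a stage $t$ satisfies*

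$$\rho(u)\le(1-c)\lambda(t),\qquad\Phi(v)\le\eta n, \tag{12}$$

*then $\|v\|^2=o(n)$ and $H_t(x)/n\le M(t)+\delta|S|/n+o(1)$.*

*Proof.* If $x_j\ne0$, then $0$ does not minimize $\psi_j$, so $|y_j|\ge(1-o(1))\lambda(t)$. Also $\psi_j(x_j)\le\delta\le t$, which gives $|x_j|\le3|y_j|+2$. Hence $|x_j|\le C_0|y_j|$, where $C_0=3+4/\lambda(\beta)$.

Choose $\nu\le1$ with $4C_0\sqrt\nu\le c/3$, and let $\eta<\nu\varphi(1)$. By (1), there is a set $T\subset\operatorname{supp}v$ of size $\min\{|\operatorname{supp}v|,\lfloor\nu n\rfloor\}$ that contains all entries of $v$ above $1$ in magnitude. Let $B$ be the off-diagonal part of $A_T^TA_T$. Then

$$y_T=A_T^T\bar Ah-Bv_T-A_T^TAv_{T^c}.$$

By (3), (5) and (12), the first term has norm at most

$$(1-c)\lambda(t)\sqrt{|T|}+o(\sqrt n)\le(1-c+o(1))\|y_T\|+o(\sqrt n).$$

By Proposition 2(a) and (b), the second has norm at most $4\sqrt\nu\,\|v_T\|\le\frac c3\|y_T\|$. Thus

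$$\frac c2\|y_T\|\le3\|Av_{T^c}\|+o(\sqrt n).$$

By (1) and (4), $\|Av_{T^c}\|=O(\sqrt{\eta n})$. If $T\ne\operatorname{supp}v$, then $\|y_T\|\ge(1-o(1))\lambda(\beta)\sqrt{\nu n}$, which is impossible for small $\eta$.

Therefore $v_{T^c}=0$ and $\|y_T\|=o(\sqrt n)$. It follows that $|T|$, $\|v\|^2$, $\|Av\|^2$ and $\Phi(v)$ are all $o(n)$. Consequently $H_t(x)/n=\mathcal L_t(u)+o(1)$ and $\|y_S-s_S\|=o(\sqrt n)$.

Let $u^*$ minimize $\mathcal L_t$, and sum the inequalities $\psi_i(u_i)\le\psi_i(u_i^*)+\delta$ over $i\in S$. Both $u$ and $u^*$ have norm $O(\sqrt n)$. So replacing $y_i$ by $s_i$ and $\|a_i\|^2$ by $1$ costs $o(n)$. This gives $\mathcal L_t(u)\le\mathcal L_t(u^*)+\delta|S|/n+o(1)$. $\square$

**Theorem 2.** *Assume (A1)–(A3), and fix $\beta,\varepsilon>0$. For every large enough fixed $J$, w.h.p. every run of Algorithm 1 has the following properties.*

*(i) Every iterate $x$ of every stage $t$ satisfies $E_t(x)\le U(\min\{t,t_1\})+\varepsilon$.*

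*(ii) If $\beta<t_1$, the final output satisfies $\sigma^2+\|x-s\|^2/n\le\lambda(\beta)^2$.*

*(iii) If $t_1<\beta$ and $t_1$ is a strict local minimizer of $U$, the final output satisfies $E_\beta(x)\ge U(t_1)-\varepsilon$ and $|\theta(u)-t_1|\le\varepsilon$.*

*Hence, as $d\to\infty$ and then $J\to\infty$, the gap $(H_\beta(x)-\inf H_\beta)/n$ vanishes if $\min\{\beta,t_1\}$ minimizes $U$ on $(0,\beta]$. Under the hypothesis of (iii), the gap tends to $U(t_1)-\min_{(0,\beta]}U$, so this condition is also necessary.*

*Proof.* If $\beta<t_1$, let $\bar t=\beta$. Otherwise choose $\bar t<t_1$ with $U(\bar t)\le U(t_1)+\varepsilon/4$.

On $(0,\bar t]$ the ratio $D/\lambda^2$ is upper semicontinuous and less than $1$, and it tends to $0$ as $t\downarrow0$. So $D\le(1-2c)^2\lambda^2$ there, for some $c\in(0,1/2)$. In particular, the slope of $U$ is at most a negative constant on this interval. Take $\eta$ from Proposition 5. Below, constants in $O(\delta)$ depend on neither $J$ nor the stage, and they absorb $o(1)$ terms.

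*Step 1: condition (12) holds at the output of every stage $t\le\bar t$.* All iterates have $\rho(u)=O(1)$ and $\Phi(v)\le t\|b\|^2/2$. Since $\lambda(0+)=\infty$, condition (12) holds for all $t\le t_0$, where $t_0<\bar t$ is a small constant independent of $J$. Choose $\gamma\in(0,t_0)$ such that, on $[t_0,\bar t]$,

$$(1-2c)\lambda(t-\gamma)\le(1-\tfrac32c)\lambda(t),\qquad\lambda(t+\gamma)\ge(1-c)\lambda(t).$$

Let $t\in(t_0,\bar t]$, and suppose (12) held at the previous stage. By Propositions 5 and 4(i), the output of stage $t$ satisfies

$$H_t(x)/n\le M(t)+O(\delta). \tag{13}$$

The constant does not accumulate, because Proposition 5 is applied anew at each stage.

Compare (13) with (10). Since $U$ decreases at a positive rate, we get $t-\tau=O(\delta)$ and $\mathcal L_\tau(u)\le M(\tau)+O(\delta)$. Hence $\mathcal L_t(u)\le M(t)+O(\delta)$. By concavity of $M$,

$$\frac\gamma2\rho(u)^2=\mathcal L_t(u)-\mathcal L_{t-\gamma}(u)\le M(t)-M(t-\gamma)+O(\delta)\le\frac\gamma2D(t-\gamma)+O(\delta).$$

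For small $\delta$ this gives the first half of (12), and therefore $\theta(u)\ge t+\gamma$.

Put $\Delta=\frac12[\rho(u)^2-\|b-Ax\|^2/n]$. Inequality (10) at $t+\gamma$ reads $\Phi(v)/n\ge(t+\gamma)\Delta-o(1)$. Inequality (13) gives $\Phi(v)/n\le t\Delta+O(\delta)$. Eliminating $\Delta$ yields $\Phi(v)/n=O(\delta)$. This is the second half of (12), and the induction is complete.

*Step 2: parts (i) and (ii).* Part (ii) follows from (12) and $\|v\|^2=o(n)$. Step 1 also gives (13) for all iterates of all stages $t\le\bar t$, which is (i) for these stages. For later stages, apply Proposition 4(ii) from the last grid point not exceeding $\bar t$, and use $U(t_1)\le U(\min\{t,t_1\})$.

*Step 3: part (iii).* Choose $t_2\in(t_1,\beta)$ such that $t_1$ is the unique minimizer of $U$ on $(0,t_2]$. We may assume $2\varepsilon<\min\{t_1,t_2-t_1\}$. Apply (i) with a much smaller $\varepsilon'$. For an iterate of a stage $t\ge t_1$, with $\tau=\min\{t,\theta(u)\}$, inequality (10) gives

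$$\big[U(\tau)-U(t_1)\big]+\big[\mathcal L_\tau(u)-M(\tau)\big]\le2\varepsilon'.$$

Suppose $\tau\le t_2$. Then both brackets are at least $-o(1)$, so $|\tau-t_1|\le\varepsilon$ if $\varepsilon'$ is small. Replacing one coordinate $u_i$ by $s_i$ cannot lower $\mathcal L_\tau$ below $M(\tau)-o(1)$. Hence $\frac\tau2(u_i-s_i)^2\le\varphi(s_i)+3\varepsilon'n$. Since $\varphi(s_i)=O(\sqrt n)$, a single update lowers $\rho(u)^2$ by at most $O(\varepsilon')$.

We claim that $\tau\le t_2$ throughout. This is trivial while $t\le t_2$. A change of stage raises $\tau$ by at most $\delta$, so it keeps $\tau\le t_1+\varepsilon+\delta\le t_2$. Before an update in a stage $t>t_2$ we have $\theta(u)=\tau$, and so $\rho(u)\ge\lambda(t_1+\varepsilon)>\lambda(t_2)$. For small $\varepsilon'$ the update leaves $\rho(u)\ge\lambda(t_2)$. The claim follows by induction.

At the end $t=\beta>t_2$, so $\theta(u)=\tau$ is within $\varepsilon$ of $t_1$. Finally, (10) gives $E_\beta(x)\ge U(t_1)-o(1)$. The last assertion of the theorem follows from Theorem 1. $\square$

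### 4.3 The constrained problem

**Corollary 1.** *Assume (A1)–(A3), and suppose that $t_1=\infty$ or that $t_1$ minimizes $U$ on $(0,\infty)$. For every $\varepsilon>0$ there are $\beta$ and $J$ such that w.h.p. the following holds for all $R\ge0$. Let $x$ be the last iterate before the first violation of $\Phi\le R$, or the final output if there is no violation. Then $x$ solves (P) to within $\varepsilon n$.*

*Proof.* If there is no violation, (11) gives $\|b-Ax\|^2\le\varepsilon n$ once $\beta$ and then $J$ are large.

Otherwise let $t$ be the stage of the violation. By (1), one update raises $\Phi$ by $O(\sqrt n)$, so $\Phi(x)\ge R-o(n)$. Let $x'$ be feasible, and fix a small $t_0>0$.

If $t\ge t_0$, Theorems 1 and 2(i) give $H_t(x)\le H_t(x')+\varepsilon t_0n/4$ for large $J$. Since $\Phi(x')\le\Phi(x)+o(n)$, the claim follows.

If $t<t_0$, then $R=O(t_0n)$ by Proposition 4(i). Theorem 1 at $t'=\sqrt{t_0}<t_1$ gives

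$$\frac{\|b-Ax'\|^2}n\ge\frac{2M(t')}{t'}-O(\sqrt{t_0})-o(1).$$

As $t'\downarrow0$, the ratio $2M(t')/t'$ tends to $\sigma^2+\int y^2\,d\pi$, which is the limit of $\|b\|^2/n$. Since $\|b-Ax\|\le\|b\|$, the claim follows for small $t_0$. $\square$

## 5 Computing the errors via perturbation

**Theorem 3.** *Assume (A1)–(A3), and let $0<t^\circ<\beta$. Consider either of the following cases.*

*(a) $t^\circ$ is the unique minimizer of $U$ on $(0,\beta]$, and $x$ is any point with $H_\beta(x)\le\inf H_\beta+\eta n$.*

*(b) $t^\circ=t_1$ is a strict local minimizer of $U$, and $x$ is the output of Algorithm 1 with a fixed $J\ge1/\eta$.*

*Then, in probability as $d\to\infty$ and then $\eta\downarrow0$,*

$$\frac{\|b-Ax\|^2}n\to\lambda(\beta)^2,\qquad\rho(u)\to\lambda(t^\circ),\qquad\sigma^2+\frac{\|x-s\|^2}n\to\lambda(\beta)^2+2\int_{t^\circ}^\beta\frac{\lambda(t)^2}t\,dt.$$

*Proof.* In this proof $o(1)$ refers to the iterated limit. In both cases $E_\beta(x)\le U(t^\circ)+o(1)$ and $\theta(u)\to t^\circ$. This follows from Theorem 1 and (10) in case (a), and from Theorem 2 in case (b). It proves the second limit.

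For fixed $\beta'>t^\circ$, inequality (10) gives $E_{\beta'}(x)\ge E_\beta(x)-o(1)$. That is,

$$(\beta'-\beta)\frac{\|b-Ax\|^2}n\ge\int_\beta^{\beta'}\lambda^2-o(1).$$

Letting $\beta'\to\beta$ from both sides proves the first limit.

Now take $\tau$ from Proposition 3. With $\kappa=0$ it gives

$$\mathcal L_\tau(u)-\Lambda(\tau)\le U(t^\circ)+o(1)\le\mathcal L_{t^\circ}(u)-\Lambda(t^\circ)+o(1).$$

Thus $\int_{t^\circ}^\tau(\lambda(t^\circ)^2-\lambda^2)\le o(1)$, which forces $\tau\to t^\circ$.

Put $I(\kappa)=\int_{t^\circ}^\beta Q(t+\kappa)t^{-2}dt$. Since $H_\beta(x)/n\le M(t^\circ)+I(0)/2+o(1)$, inequality (6) yields

$$\kappa\,\frac{\|v\|^2}n\ge I(\kappa)-I(0)-o(1)$$

for every small fixed $\kappa$ of either sign. A shift of the integration variable shows that $I$ is differentiable at $0$. Hence

$$\frac{\|v\|^2}n\to I'(0)=\lambda(\beta)^2-\lambda(t^\circ)^2+2\int_{t^\circ}^\beta\frac{\lambda(t)^2}t\,dt.$$

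Adding $\rho(u)^2$ proves the third limit. $\square$

**Remark 1.** For $\ell_p$ with $0\le p\le1$, the third limit equals $(2-p)\lambda(t^\circ)^2-(1-p)\lambda(\beta)^2$. As long as $t^\circ$ stays the same, weakening the penalty leaves the error on $S$ unchanged. All further improvement of the fit comes from spurious columns.

## 6 Related work

### 6.1 Projection and projected gradient descent

The potential is built from the univariate dual of Won, Lange and Xu (2022). Corollary 1 is an approximate form, for general $A$, of their argument that a Lagrangian minimizer on the boundary of the ball is optimal. Bahmani and Raj (2013) and Oymak, Recht and Soltanolkotabi (2018) show that projected gradient descent approaches the signal up to the noise level when there are enough measurements. They do not identify the optimal value of (P) in the presence of noise.

### 6.2 Pathwise algorithms

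Algorithm 1 is a version of standard practice (Mazumder, Friedman and Hastie, 2011; Hazimeh and Mazumder, 2020). Our path rescales the whole penalty. This is the usual path for $\ell_p$, whereas the usual paths for SCAD and MCP also move the knots.

Zhang and Zhang (2012) relate sparse local solutions to global ones. Wang, Liu and Zhang (2014), Lo h and Wainwright (2015) and Zhao, Liu and Zhang (2018) analyze paths and stationary points. These results cover general designs, but they assume restricted eigenvalue conditions and a penalty that dominates the noise. Proposition 5 adapts the sparsity-preservation argument of this literature. To our knowledge, the optimality criterion for $\beta>t_1$ is new.

### 6.3 Exact asymptotics

Wang, Xu and Tang (2011) and Stojnic (2013) bound the recovery thresholds of noiseless $\ell_p$ minimization. Zheng et al. (2017) analyze message passing when $m/d$ is fixed, and connect it to the global minimizer through the non-rigorous replica method. The equation $D=\lambda^2$ is an analogue of their fixed-point equation.

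For binary coefficients, Gamarnik and Zadik (2022) study the optimal residual and exhibit a barrier to local search. Theorem 2(iii) is a barrier of that kind. For pure noise, the $\ell_1$ case of Theorem 1 agrees with Wang, Donhauser and Yang (2022). The $\ell_0$ case parallels the optimality of greedy encoding for sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014).

### 6.4 Origins of the techniques

Imposing a first-moment bound on every prefix is the method of generalized random energy models (Derrida, 1985; Bovier and Kurkova, 2004). Addario-Berry and Maillard (2020) and Subag (2021) showed that incremental algorithms can reach ground states in such models and in spherical spin glasses. The quadratic majorant in Proposition 1 is the half-quadratic device of Geman and Reynolds (1992). Proposition 2(c) is a form of the inradius estimate of Gluskin (1989).

## 7 Examples

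Write $\alpha=\lim|S|/n$. When $\alpha>0$, this means $m\sim(2/\alpha)|S|\log(d/|S|)$.

### 7.1 Pure noise

If $s=0$ and $\sigma>0$, then $D\equiv\sigma^2$ and $U$ is strictly convex. Algorithm 1 is therefore asymptotically optimal for every penalty in (A1) and every $\beta$. For $\ell_p$ and $\beta>t_1$, Theorem 3 gives $\|x\|^2/n\to(1-p)(\sigma^2-\lambda(\beta)^2)$.

### 7.2 Gaussian amplitudes

Take the $\ell_p$ penalty with $0\le p\le1$, and let $\pi$ be $\alpha$ times the law of a standard normal $Y$. By scale invariance,

$$D=\sigma^2+\alpha\lambda^2F(\lambda),\qquad F(\lambda)=\mathbb E\,f(|Y|/\lambda).$$

Here $f(y)=y^2$ on $[0,1]$, and $f$ is nonincreasing and at most $1$ afterwards. The superlevel sets of $f$ are thus intervals.

For any interval $\mathcal I$, the derivative of $\Pr(|Y|\in\lambda\mathcal I)$ in $\log\lambda$ is at most $\sup_y y\,p_{|Y|}(y)<0.484$, where $p_{|Y|}$ is the density of $|Y|$. Hence

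$$\frac{dD}{d(\lambda^2)}=\alpha\Big(F+\frac{\lambda F'}2\Big)\le1.242\,\alpha.$$

If $\alpha\le0.8$, then $D-\lambda^2$ increases strictly in $t$. Corollary 1 therefore applies for every $\sigma$. This is the example stated in the introduction.

### 7.3 Equal amplitudes

Let $\varphi(z)=|z|^p/p$ with $0<p<1$, and take $\sigma=0$ and $\pi=\alpha\delta_1$. By subadditivity, a proximal map moves its argument by at most $\lambda$. So $t_1=\infty$ when $\alpha<1$.

When $\alpha>1$, we have $D=\alpha$ wherever $\lambda\ge1$. Hence $t_1=(r_p^2/\alpha)^{1-p/2}$, and it is a strict local minimizer of $U$. Minimizing first over $t$ gives

$$\inf U+\Lambda(\infty)=\frac\alpha p\inf_z\big(|z|^p+t_1|1-z|^p\big)=\frac\alpha p\min\{1,t_1\},$$

whereas $U(t_1)+\Lambda(\infty)=\alpha t_1/p$.

The algorithm is thus asymptotically optimal for all $\beta$ if $\alpha<1$ or $\alpha\ge r_p^2$. For $1<\alpha<r_p^2$ and large $\beta$, every update order misses the optimum by a positive multiple of $n$. For $p=1/2$ this window is approximately

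$$0.353<\frac m{|S|\log(d/|S|)}<2.$$

## 8 Discussion

For wide Gaussian designs, one univariate function determines both the global minimum of concave-penalized least squares and, barring degeneracy, the value reached by continuation. When its first stationary point is a global minimum, local search is asymptotically optimal even while it fits the noise.

The results have limits. They hold to leading order and give no rate of convergence. The failure in Section 7.3 concerns Algorithm 1 and is not a hardness result. The proofs use $\log(d/m)\to\infty$ and independent Gaussian entries throughout. We also do not determine whether projected gradient descent at a fixed radius reaches the same values.
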